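# How Much of the Sensitive Data Must an Optimal Release Mechanism Observe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data release mechanism may see only a partial observation of the sensitive data $X$ and the useful data $Y$. We call the observation *lossless* if it attains exactly the privacy-utility tradeoff of the full data, for every distortion measure and every privacy measure satisfying a pointwise form of the linkage inequality. Observing $Y$ alone is known to suffice only when common information equals mutual information. We characterize all lossless observations, in closed form when $X$ is erased or coarsened along a hierarchy. For every source, we determine the least information about $X$ in a lossless observation to within $11r$ bits, where $r$ is the rank of $P_{X,Y}$. When $Y$ takes $k$ values, one explicit randomized quantizer is lossless for all sources and supplies at most $k\log k+6k$ bits beyond $Y$, even if $X$ is continuous. Some sources require $k\log k-4k$ bits. Deterministic observations admit no bound in terms of $k$.

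## I. Introduction

A release mechanism should convey useful data while revealing little about correlated sensitive data. Access to the sensitive data helps, because the mechanism can then cancel the correlation. But the sensitive data must first be collected and handed to the mechanism, often before the task is known. We ask how much of it has to be handed over if nothing is to be lost.

Wang, Basciftci and Ishwar [1], building on [2], formulated the privacy-utility tradeoff for an arbitrary observation $W$ of $(X,Y)$ and compared the cases $W=(X,Y)$, $W=Y$ and $W=X$. They proved that $W=Y$ (output perturbation) matches the full data for all distortion measures exactly when the common information of $X$ and $Y$ equals their mutual information. They also noticed that, for one symmetric source under Hamming distortion, one extra bit about $X$ suffices. Their sufficient condition was carried over to mutual-information utility in [3], and [4] determines when a general observation permits a nontrivial perfectly private release.

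Another line of work describes the best releases when the full data are available. Quantile and optimal-transport descriptions are known under perfect privacy [5], [6], with extensions to other privacy constraints [7], [8]. The existence of a single best private release is classified in [9]. The strong functional representation lemma [10] gives one particular private release that depends little on $X$ given $Y$. To our knowledge, no earlier work identifies the observations from which *all* optimal tradeoffs can be attained, or bounds the information that they must carry.

We make three contributions. First, we give a necessary and sufficient condition for an arbitrary observation to be lossless. Second, we determine exactly how much an optimal mechanism can be forced to distinguish any given set of sensitive values. This gives a closed-form criterion for hierarchical observations, with the common-information condition of [1] as its simplest case. For example, let $X$ be a uniform bit and let $Y$ be $X$ flipped with probability $0.4$. Then $X$ may be missing two thirds of the time at no cost, and no more often. Third, we determine the information that a lossless observation requires, and construct a universal observation that is nearly minimal for every source. Thus exact optimality, including exact perfect privacy, needs only finitely many bits of a secret that may have infinite entropy.

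Sec. II states the problem and Sec. III specifies the privacy measures. Sec. IV characterizes lossless observations, Sec. V determines their information content, and Sec. VI gives examples. Proofs are in the appendices.

## II. Lossless Observation Problem

Unless stated otherwise, $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, and their marginals are strictly positive. Let $k=|\mathcal Y|\ge2$ and let $r$ be the rank of the matrix $P_{X,Y}$. Logarithms are in base two. We write
$$
p_x(y)=P_{Y|X}(y|x),\qquad \mathcal X_y=\{x:p_x(y)>0\},\qquad \bar p_B(y)=\max_{x\in B}p_x(y).
$$

An *observation* is the output $W$ of a channel $P_{W|X,Y}$ with a finite or countable alphabet. A *release* is the output $Z$ of a channel $P_{Z|X,Y}$ with a finite alphabet. A release *can be generated from* $W$ if, on the support of $P_{X,Y}$, its channel is $P_{W|X,Y}$ followed by some mechanism $P_{Z|W}$.

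As in [1], leakage is a functional $J(X;Z)$ of $P_{X,Z}$, and distortion is a functional $D(P_{Y,Z})$ for a given release alphabet. An *expected distortion* has the form $E[d(Y,Z)]$ with $d\geq0$. The *achievable region* of $W$ consists of the pairs $(\epsilon,\delta)\in[0,\infty)^2$ for which some release generated from $W$ has $J\le\epsilon$ and $D\le\delta$.

**Definition 1. (Lossless Observations)** An observation is *lossless* if its achievable region equals that of the full data for every $D$ and every admissible $J$ (Definition 2). It is *weakly lossless* if, for every expected distortion, it attains the same least distortion as the full data among releases independent of $X$.

If the regions agree for a single admissible $J$ and all expected distortions, then $W$ is weakly lossless. Results that hold for both notions therefore hold for each admissible privacy measure separately.

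## III. Privacy Measures and Pointwise Linkage

For releases on the same alphabet, write $Z'\preceq Z$ if
$$
E\,f\big(P_{Z'|X}(z|X)\big)\le E\,f\big(P_{Z|X}(z|X)\big)\tag{1}
$$
for every symbol $z$ and every continuous convex $f$ on $[0,1]$. Linear functions show that $P_{Z'}=P_Z$. Condition (1) then says that, whichever symbol is released, the posterior of $X$ under $Z'$ is at least as close to the prior in every $f$-divergence.

**Definition 2. (Pointwise Linkage Inequality)** A privacy measure $J$ with values in $[0,\infty]$ is *admissible* if it vanishes exactly under independence and if $Z'\preceq Z$ implies $J(X;Z')\le J(X;Z)$.

The linkage inequality of [1] requires $J(A;C)\le J(B;C)$ whenever $A\to B\to C$ is a Markov chain. In that situation Jensen's inequality gives the comparison (1) for every value of $C$. Definition 2 asks $J$ to respect this symbol-by-symbol comparison. Per-letter versions of linkage also appear in [3].

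**Lemma 1.** Mutual information, every $f$-information that vanishes only under independence, Sibson mutual information of every order, maximal leakage, information privacy and local differential privacy are admissible.

*Proof.* An $f$-information is a sum over $z$ of terms of the form (1), since $P_Z$ is fixed. Sibson information of finite order $\alpha\neq1$ is
$$
\tfrac{\alpha}{\alpha-1}\log\sum_z\big(E\,P_{Z|X}(z|X)^\alpha\big)^{1/\alpha},
$$
and (1) applies with $f(t)=t^\alpha$ for $\alpha>1$ and $f(t)=-t^\alpha$ for $\alpha<1$. The last three measures depend only on $P_Z(z)$ and on the largest and smallest values of $P_{Z|X}(z|\cdot)$. The functions $(t-c)_+$ and $(c-t)_+$ show that this range shrinks under $\preceq$. ∎

This list includes every measure shown in [1] to satisfy linkage.

## IV. Characterization of Lossless Observations

Let $\mathcal Y_o=\mathcal Y\cup\{o\}$, where $o$ is a new symbol meaning "unused". A *pattern* is a map $F:\mathcal X\to\mathcal Y_o$. Weights $c_F\ge0$ satisfying
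$$
\sum_{F:F(x)=y}c_F=p_x(y)\qquad(x\in\mathcal X,\ y\in\mathcal Y)\tag{2}
$$
define a release whose symbols are patterns:
$$
P_{Z|X,Y}(F|x,y)=\frac{c_F\,1\{F(x)=y\}}{p_x(y)}.
$$
The pattern that is constantly $o$ is never released and may be discarded.

**Definition 3. (Competitive Releases)** Such a release is *competitive* if there are real numbers $a_x(j)$ and $b_F(j)$, $j\in\mathcal Y_o$, with the following property. For every $x$ and every $F$ with $c_F>0$, the value $F(x)$ is the unique maximizer of $j\mapsto a_x(j)+b_F(j)$.

This is a version of the additivity condition of discrete tomography [13], whose relevance to perfect privacy was shown in [5]. The symbol $o$ is what permits nonzero leakage.

**Theorem 1. (Characterization of Lossless Observations)** The following are equivalent.

(a) $W$ is lossless.

(b) The regions of $W$ and of the full data agree for every admissible $J$ and every expected distortion.

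(c) For every release $Z$, some release $Z'$ generated from $W$ satisfies $P_{Y,Z'}=P_{Y,Z}$ and $Z'\preceq Z$.

(d) Every competitive release can be generated from $W$.

Appendix A contains the proof.

Being competitive depends only on the support of the weights, so competitive releases form a finite union of polytopes. The releases generated from $W$ form a convex set. For finite $W$, condition (d) is therefore a finite list of linear feasibility tests, one per vertex. The list can be long, but the next theorem extracts from it one explicit quantity.

For an observation or release $V$ and a nonempty set $B\subseteq\mathcal X_y$, define the *overlap*
$$
\operatorname{ov}_y(V;B)=\sum_v\min_{x\in B}P_{V|X,Y}(v|x,y).
$$
This is a Doeblin coefficient [11]. It is the largest probability with which $V$ can be produced without knowing which element of $B$ occurred. Define also
$$
\tau_y(B)=\frac{\big(1-\sum_{j\in\mathcal Y\setminus\{y\}}\bar p_B(j)\big)_+}{\bar p_B(y)}
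=\Big(1-\frac{\operatorname{ex}(B)}{\bar p_B(y)}\Big)_+,
\qquad \operatorname{ex}(B)=\sum_{j\in\mathcal Y}\bar p_B(j)-1 .\tag{3}
$$
Here $\log(1+\operatorname{ex}(B))$ is the maximal leakage [12] of $P_{Y|X}$ restricted to $B$. In particular, $\tau_y(B)=1$ exactly when $p_x$ is constant on $B$.

**Theorem 2. (Overlap of Optimal Mechanisms)** Fix $y$ and a nonempty $B\subseteq\mathcal X_y$.

(a) Every competitive release satisfies $\operatorname{ov}_y(Z;B)\ge\tau_y(B)$.

(b) There is an expected distortion, with release alphabet $\mathcal Y$, for which every optimal perfectly private release satisfies $\operatorname{ov}_y(Z;B)\le\tau_y(B)$.

Consequently, every weakly lossless observation satisfies $\operatorname{ov}_y(W;B)\le\tau_y(B)$.

Appendix B contains the proof.

These necessary conditions are also sufficient for a large class of observations. For each $y$, let $\Pi_1,\Pi_2,\dots$ be partitions of $\mathcal X_y$, each refining the one before. Let $N_\ell(x)$ be the cell of $\Pi_\ell$ containing $x$. Let $L$ be a random level such that $\Pr(L=\ell\,|\,x,y)$ depends on $x$ only through $N_\ell(x)$. We call $W=(Y,L,N_L(X))$ *hierarchical*. This covers deterministic features, suppression, and random generalization along a taxonomy. It is a form of coarsening at random [14].

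**Theorem 3. (Criterion for Hierarchical Observations)** A hierarchical observation is lossless if and only if it is weakly lossless, and if and only if
$$
\Pr(L\le\ell\,|\,X=x,Y=y)\le\tau_y\big(N_\ell(x)\big)\qquad\text{for all }y,\ x\in\mathcal X_y,\ \ell\ge1.\tag{4}
$$

Appendix C contains the proof.

For $W=Y$, condition (4) says that $p_x$ is constant on each $\mathcal X_y$. Equivalently, $X$ and $Y$ are independent given their common part, so common information equals mutual information. This recovers Theorems 2 and 3 of [1] for admissible measures, now with an expected distortion as the witness in the converse.

## V. Information Required for a Lossless Observation

Let $I^*$ and $I^0$ be the infima of $I(X;W|Y)$ over lossless and weakly lossless observations, respectively. Call a nonempty set $A\subseteq\mathcal X_y$ *$y$-narrow* if $\tau_y(A)>0$. For any $x\in A$, this is equivalent to
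$$
\sum_{j\in\mathcal Y\setminus\{y\}}\big(\bar p_A(j)-p_x(j)\big)<p_x(y).\tag{5}
$$
In words, $A$ determines the conditional law of $Y$ to within the probability of the symbol that occurred. Define
$$
\Lambda=\min I(X;A|Y),
$$
where the minimum is over random $Y$-narrow sets $A$ that contain $X$. This is a conditional hypergraph entropy in the style of [16], and it is the value of a convex program.

**Theorem 4. (Least Information of a Lossless Observation)** For every source,
$$
\Lambda\le I^0\le I^*\le\Lambda+11r .
$$
The order of the additive term cannot be improved: there are sources of arbitrarily large rank with $\Lambda=0$ and $I^*=\Omega(r)$.

Appendix D contains the proof.

We next give a single rule that works for all sources. Let $G$ be independent of $(X,Y)$, with $\Pr(G=g)=2^{-g}$ for $g\ge1$. Put
$$
T=\Big\lceil\log\frac1{p_X(Y)}\Big\rceil,\qquad M=(k-1)2^{T+G},\qquad
W^\star=\Big(Y,\ T,\ G,\ \big(\lfloor Mp_X(j)\rfloor\big)_{j\ne Y}\Big).\tag{6}
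$$
Thus $W^\star$ quantizes the vector $p_X$ at a random resolution. The rule does not depend on the privacy measure, the distortion measure or the operating point.

**Theorem 5. (A Universal Lossless Observation)**

(a) For every source, $W^\star$ is lossless and
$$
H(W^\star|Y)\le k\big(H(Y|X)+6\big)\le k\log k+6k .
$$
This bound, and property (c) of Theorem 1, remain valid when $X$ takes values in an arbitrary standard Borel space.

(b) For every finite source and every weakly lossless $W$,
$$
H(W^\star|Y)\le I(X;W|Y)+6k .
$$

(c) For every $k$, some source satisfies $I^0\ge k\log k-4k$.

Appendix E contains the proof.

Randomization is essential. Suppose that a deterministic observation takes the same value at $(x,y)$ and $(x',y)$. Its overlap on $\{x,x'\}$ is then one, so by Theorem 2 it can be weakly lossless only if $p_x=p_{x'}$. Together with $Y$, it must therefore reveal the whole minimal sufficient statistic $S=p_X$. The resulting cost $H(S|Y)$ is unbounded already for $k=2$.

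## VI. Analytical Examples

### A. Missing sensitive data

Suppose that $P_{X,Y}$ has full support and that the mechanism sees $Y$, while $X$ is independently erased with probability $\theta$. Apply Theorem 3 with $\Pi_1$ trivial and $\Pi_2$ the partition into singletons. The observation is lossless exactly when
$$
\theta\le\Big(1-\frac{2^{I_\infty(X;Y)}-1}{\min_y\max_xp_x(y)}\Big)_+,
$$
where $I_\infty$ denotes maximal leakage.

For the $m$-ary symmetric pair of [1] with crossover probability $q\in(0,1)$, let $s=\max\{1-q,\,q/(m-1)\}$. The threshold is $(1-(m-1)s)_+/s$. For $m=2$ and $q\le1/2$ it equals $q/(1-q)$, which gives the example in Sec. I.

### B. Binary useful data

For each $y$, let $0<t_1<t_2<\cdots$ be the distinct positive values of $p_x(y)$, and let $t_0=0$. Define $W^\circ=(Y,L)$ by
$$
\Pr(L=\ell\,|\,x,y)=\frac{(t_\ell-t_{\ell-1})\,1\{t_\ell\le p_x(y)\}}{p_x(y)}.
$$

**Proposition 1. (Least Lossless Observation for Binary Data)** If $k=2$, then $W$ is lossless if and only if $W^\circ$ can be generated from it. Hence
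$$
I^*=I(X;W^\circ|Y)\le H(Y|X)\le1\text{ bit}.
$$

Appendix F contains the proof. The observation $W^\circ$ is equivalent to $Y$ together with the quantile release of [5], [6]. Related nested structure under inferential privacy appears in [7].

### C. Long records

Since $\operatorname{ex}(\{x,x'\})$ is the total variation distance between $p_x$ and $p_{x'}$, the set $\{x,x'\}$ fails to be narrow once that distance reaches $\max\{p_x(y),p_{x'}(y)\}$.

Take $n$ independent copies of a source in which no $p_x$ is a point mass. Distinct conditional laws stay bounded apart, while their largest atom tends to zero. For large $n$, every narrow set therefore determines $S^n$. The observation $(Y^n,S^n)$ is lossless by Theorem 3. Hence $I^0=I^*=nH(S|Y)$ exactly, for all large $n$. When the distortion may depend arbitrarily on a long record, nothing beyond the reduction to a sufficient statistic can be saved.

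## VII. Conclusion

We characterized the observations that attain the full-data privacy-utility tradeoff. Up to $11r$ bits, what the mechanism must learn is the conditional law of the useful data, to a precision equal to the probability of the symbol in hand. A randomized quantizer supplies this with at most $k\log k+6k$ bits, and the leading term is optimal.

Three limitations remain. We have no efficient test of Theorem 1(d) for general observations. The necessity proof of Theorem 1 uses an admissible measure with symbol-dependent leakage limits, so it does not show that weakly lossless observations are always lossless. Finally, our sufficiency results do not cover differential privacy on databases, which violates linkage [1].

## Appendix A: Proof of Theorem 1

The implications (c) ⇒ (a) ⇒ (b) are immediate. The following lemma gives (d) ⇒ (c).

**Lemma 2.** For every release $Z$, there is a post-processing $Z'$ of a competitive release such that $P_{Y,Z'}=P_{Y,Z}$ and $Z'\preceq Z$.

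*Proof.* We cut each release symbol into slices, and then rearrange the slices by a linear program.

*Slicing.* For each $z$, let $0=t_0<t_1<\cdots$ consist of zero and the distinct positive values of $P_{Z|X}(z|\cdot)$. The slice $s=(z,i)$, $i\ge1$, has weight $w_s=t_i-t_{i-1}$ and domain $B_s=\{x:P_{Z|X}(z|x)\ge t_i\}$.

For each slice, draw a random pattern as follows. Set $F(x)=o$ outside $B_s$, and draw $F(x)\sim P_{Y|X,Z}(\cdot|x,z)$ independently for $x\in B_s$. Let $c^0(s,F)$ be $w_s$ times the probability of $F$. Summing over the slices of $z$ gives
$$
\sum_i\ \sum_{F:F(x)=y}c^0\big((z,i),F\big)=P_{Y,Z|X}(y,z|x).\tag{7}
$$

*Rearranging.* Let $h_F\in\mathbb R^{\mathcal Y_o}$ be the law of $F(X)$. Maximize $\sum_{s,F}c(s,F)\|h_F\|_2^2$ over $c\ge0$, subject to
$$
\sum_s\sum_{F:F(x)=y}c(s,F)=p_x(y)\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y,\tag{8}
$$
$$
\sum_Fc(s,F)\,h_F=\sum_Fc^0(s,F)\,h_F\qquad\text{for all }s.\tag{9}
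$$
The point $c^0$ is feasible by (7). The feasible set is bounded because (9) implies $\sum_Fc(s,F)=w_s$.

Let $c$ be optimal. By linear programming duality, there are vectors $a_x,\beta_s\in\mathbb R^{\mathcal Y_o}$, with $a_x(o)=0$, such that
$$
\|h_F\|_2^2+\langle\beta_s,h_F\rangle+\sum_xP_X(x)\,a_x(F(x))\le0\tag{10}
$$
for all $(s,F)$, with equality when $c(s,F)>0$.

Suppose that $c(s,F)>0$, and put $b_F=2h_F+\beta_s$. Changing the single value $F(x)$ to $j\ne F(x)$ moves mass $P_X(x)$ between two coordinates of $h_F$. Subtract the equality for $F$ from (10) for the changed pattern, and divide by $P_X(x)$. This gives
$$
a_x(j)+b_F(j)+2P_X(x)\le a_x(F(x))+b_F(F(x)).
$$
Hence the weights $c_F=\sum_sc(s,F)$, which satisfy (2) by (8), define a competitive release.

*Comparison.* Given the output $F$ of this release, draw a slice $s=(z,i)$ with probability $c(s,F)/c_F$, and output $Z'=z$. The probability that $Y=y$ and that $s$ is drawn equals $\sum_Fc(s,F)h_F(y)$. By (9) and (7), $P_{Y,Z'}=P_{Y,Z}$.

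Fix $z$, and abbreviate $w_i=w_{(z,i)}$. Given $X=x$, the slice $(z,i)$ is drawn with probability $w_i\gamma_i(x)$, where $0\le\gamma_i\le1$. The $o$-coordinate of (9) gives $E\gamma_i(X)=P_X(B_{(z,i)})$.

Put $\sigma_i=\sum_{l\le i}w_l\gamma_l(x)$, so that $\sigma_i\le t_i$. For convex $f$,
$$
f(\sigma_i)-f(\sigma_{i-1})
\le\gamma_i(x)\big[f(\sigma_{i-1}+w_i)-f(\sigma_{i-1})\big]
\le\gamma_i(x)\big[f(t_i)-f(t_{i-1})\big].
$$
Summing over $i$ and taking expectations,
$$
Ef\big(P_{Z'|X}(z|X)\big)\le f(0)+\sum_iP_X(B_{(z,i)})\big[f(t_i)-f(t_{i-1})\big]=Ef\big(P_{Z|X}(z|X)\big).\qquad∎
$$

It remains to prove (b) ⇒ (d). Let $Z$ be competitive, and take as its alphabet the patterns that are released with positive probability. Put $\kappa_F=c_F/P_Z(F)\ge1$. For releases on this alphabet, let $J(X;Z')=I(X;Z')$ if
$$
P_{Z'|X}(F|x)\le\kappa_FP_{Z'}(F)\qquad\text{for all }x,F,\tag{11}
$$
and let $J=\infty$ otherwise. This measure is admissible by the argument of Lemma 1, and $Z$ satisfies (11).

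The laws $P_{Y,Z'}$ of releases generated from $W$ subject to (11) form a compact convex set. This also holds for countable $W$, using the product topology on mechanisms. If the set did not contain $P_{Y,Z}$, a separating hyperplane would give an expected distortion contradicting (b). So some $Z'$ generated from $W$ satisfies $P_{Y,Z'}=P_{Y,Z}$ and $P_{Z'|X}(F|x)\le c_F$.

Define the nonnegative arrays
$$
\mu_x(y,F)=P_{Y,Z'|X}(y,F|x),\qquad \mu_x(o,F)=c_F-P_{Z'|X}(F|x),
$$
and $\mu^0_x(j,F)=c_F1\{F(x)=j\}$. The two arrays have the same sums over $j$, the same sums over $F$, and the same $P_X$-averages over $x$. They therefore give the same value to
$$
\sum_{x,F,j}P_X(x)\,\mu_x(j,F)\big(a_x(j)+b_F(j)\big).
$$
For each $(x,F)$, the array $\mu^0$ places all of the mass $c_F$ on the unique maximizer. Equality forces $\mu=\mu^0$, so $Z'$ and $Z$ have the same channel. ∎

## Appendix B: Proof of Theorem 2

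**Part (a).** Subtract a constant from each $a_x$ so that $a_x(y)=0$. For each $j\in\mathcal Y_o\setminus\{y\}$, choose $x_j\in B$ maximizing $a_x(j)$ over $B$.

Suppose that $c_F>0$ and that $F(x)\ne y$ for some $x\in B$. Choose $j\ne y$ to maximize $a_{x_j}(j)+b_F(j)$. This maximum is at least $a_x(F(x))+b_F(F(x))$, which exceeds $b_F(y)$. It is also at least $a_{x_j}(j')+b_F(j')$ for every $j'\ne y$. Hence $j$ maximizes $a_{x_j}+b_F$, and so $F(x_j)=j$.

Let $C=\sum_Fc_F$. By (2), the event $F(x_j)=j$ has weight $p_{x_j}(j)$ for $j\in\mathcal Y$, and weight $C-1$ for $j=o$. A union bound gives
$$
\sum_{F:\,F\equiv y\text{ on }B}c_F\ \ge\ C-(C-1)-\sum_{j\in\mathcal Y\setminus\{y\}}p_{x_j}(j)\ \ge\ 1-\sum_{j\in\mathcal Y\setminus\{y\}}\bar p_B(j).\tag{12}
$$
Each pattern counted on the left contributes $c_F/\bar p_B(y)$ to the overlap. This proves (a).

**Part (b).** Put $\lambda_y=0$. For $j\in\mathcal Y\setminus\{y\}$, choose $\lambda_j$ with
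$$
\Pr\big(p_X(j)>\bar p_B(j)\big)<\lambda_j<\Pr\big(p_X(j)\ge\bar p_B(j)\big).
$$
This is possible because the value $\bar p_B(j)$ is attained. Use the distortion
$$
d(j,z)=1-1\{j=z\ne y\}+\lambda_z .
$$

If $Z$ is independent of $X$ and has law $m$, then
$$
\Pr(Y=Z=j\,|\,X=x)\le\min\{p_x(j),m_j\}.\tag{13}
$$
For any $m$, maximal couplings attain equality for all $j$ and $x$ simultaneously. An optimal release therefore has equality in (13) for all $j\ne y$, and its law maximizes
$$
\sum_{j\ne y}\Big(E\min\{p_X(j),m_j\}-\lambda_jm_j\Big).
$$
The $j$th term is strictly increasing for $m_j<\bar p_B(j)$ and strictly decreasing for $m_j>\bar p_B(j)$. Moving mass to or from $m_y$ shows that
$$
m_j\le\bar p_B(j)\quad(j\ne y),\qquad m_y=\Big(1-\sum_{j\ne y}\bar p_B(j)\Big)_+ .
$$

For $j\ne y$, take $x\in B$ with $p_x(j)=\bar p_B(j)$. Then $\Pr(Y=Z=j|x)=m_j=\Pr(Z=j|x)$, so $P_{Z|X,Y}(j|x,y)=0$. Thus only the symbol $z=y$ contributes to the overlap. Taking $x\in B$ with $p_x(y)=\bar p_B(y)$ bounds its contribution by $m_y/\bar p_B(y)=\tau_y(B)$.

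Finally, a weakly lossless $W$ generates one of these optimal releases. Post-processing cannot decrease overlap, since a minimum of sums is at least the sum of the minima. Hence $\operatorname{ov}_y(W;B)\le\tau_y(B)$. ∎

## Appendix C: Proof of Theorem 3

Each output of level at most $\ell$ has the same probability for all members of $N_\ell(x)$. Therefore
$$
\operatorname{ov}_y\big(W;N_\ell(x)\big)\ge\Pr(L\le\ell\,|\,x,y),
$$
and Theorem 2 shows that weak losslessness implies (4).

That (4) implies losslessness follows from Theorem 1 and the next lemma, with $A=\mathcal X_y$. Its proof is a nested minorization of the kind used by Kalikow [15].

**Lemma 3.** Fix $y$ and $A\subseteq\mathcal X_y$. Suppose that nested partitions of $A$ and a random level $L$, as in Sec. IV, satisfy (4) for all $x\in A$. For every competitive release $Z$, some channel applied to $(L,N_L(x))$ has output law $P_{Z|X,Y}(\cdot|x,y)$ for every $x\in A$.

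*Proof.* For a cell $N$, put $m_N(z)=\min_{x\in N}P_{Z|X,Y}(z|x,y)$. This measure has mass at least $\tau_y(N)$ by Theorem 2(a). For $N\in\Pi_\ell$, let $\theta_\ell(N)$ be the common value of $\Pr(L=\ell|x,y)$ on $N$.

We construct measures $\nu_{\ell,N}\ge0$ of mass $\theta_\ell(N)$ such that
$$
\sum_{i\le\ell}\nu_{i,N_i(x)}\le m_{N_\ell(x)}\qquad(x\in A).
$$
Suppose that this has been done below level $\ell$, and let $N\in\Pi_\ell$. The sum $\sigma$ over the earlier levels is the same for all $x\in N$. It is at most $m_N$, since $m_N$ only increases when $N$ shrinks. By (4), the measure $m_N-\sigma$ has mass at least $\theta_\ell(N)$. Take $\nu_{\ell,N}$ to be the multiple of $m_N-\sigma$ with that mass.

On observing $(\ell,N)$, sample from $\nu_{\ell,N}/\theta_\ell(N)$. The output law given $x$ is $\sum_\ell\nu_{\ell,N_\ell(x)}$, which is at most $P_{Z|X,Y}(\cdot|x,y)$. Both have mass one, so they are equal. ∎

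## Appendix D: Proof of Theorem 4

### A. Lower bound

Let $W$ be weakly lossless, and put
$$
A=\{x\in\mathcal X_Y:P_{W|X,Y}(W|x,Y)>0\}.\tag{14}
$$
This set contains $X$, and $W$ has positive overlap on it. By Theorem 2 it is $Y$-narrow. Since $A$ is a function of $(W,Y)$, we get $I(X;W|Y)\ge I(X;A|Y)\ge\Lambda$.

### B. Upper bound

The following lemma uses a standard volume argument; compare [17].

**Lemma 4.** Every nonempty $B\subseteq\mathcal X$ can be partitioned into at most $10^{r-1}$ sets $B'$ with $\operatorname{ex}(B')\le\operatorname{ex}(B)/2$.

*Proof.* Let $K$ be the convex hull of $\{p_x:x\in B\}$. Its affine dimension $n$ is at most $r-1$, and we may assume $n\ge1$. By Fubini's theorem,
$$
\int_K\operatorname{vol}\big(K\cap(2c-K)\big)\,dc=2^{-n}\operatorname{vol}(K)^2 .
$$
So for some $c\in K$, the symmetric convex body $K_0=(K-c)\cap(c-K)$ has volume at least $2^{-n}\operatorname{vol}K$.

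Take a maximal family of points $q_i\in K$ for which the sets $q_i+K_0/4$ are disjoint. These sets lie in $K+(K-c)/4$, which has volume $(5/4)^n\operatorname{vol}K$. There are therefore at most $10^n$ of them.

By maximality, the sets $q_i+K_0/2\subseteq q_i+(K-c)/2$ cover $K$. Every point of the $i$th set is coordinatewise at most $q_i+(\bar p_B-c)/2$, whose coordinates sum to $1+\operatorname{ex}(B)/2$. Assign each $x$ to a set that contains $p_x$. ∎

Let $A$ attain $\Lambda$. Put $\iota=\log\big(p_X(Y)/P_Y(Y)\big)$ and $R=\lceil\iota\rceil$. Given $Y=y$, the set $A$ and the value of $R$, let $A'$ consist of the members of $A$ that give this value of $R$.

Subsets of narrow sets are narrow, so $\operatorname{ex}(A')<\bar p_{A'}(y)$. The values $p_x(y)$ on $A'$ differ by a factor of at most two. Iterating Lemma 4 gives nested partitions $\Pi_\ell$ of $A'$ with at most $10^{(r-1)\ell}$ cells, each satisfying $\operatorname{ex}(N)\le2^{-\ell}\operatorname{ex}(A')$. By (3), these cells have
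$$
\tau_y(N)\ge1-2^{1-\ell}.
$$

Choose $L$ independently, with $\Pr(L\le\ell)=1-2^{1-\ell}$ for $\ell\geq1$. Then $EL=3$ and $H(L)=2$. Let $W=(Y,A,R,L,N_L(X))$. Lemma 3, applied to each $A'$, shows that $W$ generates every competitive release. So $W$ is lossless, and
$$
I(X;W|Y)\le\Lambda+H(R)+2+3(r-1)\log10 .
$$

It remains to bound $H(R)$. Comparison with the distribution $2^{-|i|}/3$ on the integers gives $H(R)\le E|R|+\log3$. Since $t\log(1/t)\le1$ on $[0,1]$, the negative part of $\iota$ has mean at most one. Hence $E|R|\le I(X;Y)+3$. By Jensen's inequality,
$$
I(X;Y)\le\log\sum_{x,y}\frac{P_{X,Y}(x,y)^2}{P_X(x)P_Y(y)}\le\log r\le r-1 .
$$
The middle step holds because the matrix with entries $P_{X,Y}/\sqrt{P_XP_Y}$ has rank $r$ and singular values at most one. Therefore
$$
I(X;W|Y)\le\Lambda+(r+4)+2+10(r-1)\le\Lambda+11r .
$$

### C. Necessity of the additive term

For any ordering $1,\dots,k$ of $\mathcal Y$, consider the quantile patterns $F_u$, $u\in(0,1)$, defined by
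$$
F_u(x)=j\quad\text{when}\quad p_x(\{1,\dots,j-1\})<u<p_x(\{1,\dots,j\}).
$$
Ignore the finitely many endpoints, and weight the patterns by Lebesgue measure. The resulting release is competitive. Indeed, take
$$
a_x(j)=-\sum_{l<j}p_x(\{1,\dots,l\}),\qquad b_{F_u}(j)=ju,
$$
with $a_x(o)=0$ and $b_{F_u}(o)$ sufficiently negative. The increments of $a_x+b_{F_u}$ are $u-p_x(\{1,\dots,j\})$, so its unique maximizer is $F_u(x)$.

Let $k$ be large and even. By the Gilbert–Varshamov bound, there is a family $\mathcal X$ of $2^{\Omega(k)}$ subsets of $\mathcal Y$, each of size $k/2$, with $|x'\setminus x|\ge k/8+1$ for distinct members. Let $X$ be uniform, and set $p_x(j)=1/k\pm1/(2k^2)$, with the plus sign when $j\in x$. Then $\operatorname{ex}(\mathcal X)\le1/(2k)<p_x(y)$ for all $x,y$. Thus $\mathcal X$ itself is narrow, and $\Lambda=0$.

Fix $(x,y)$. Order $\mathcal Y$ with $Q=\mathcal Y\setminus(x\cup\{y\})$ first and $y$ next. For every $x'\ne x$,
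$$
p_{x'}(Q)-p_x(Q)=\frac{|x'\cap Q|}{k^2}\ge\frac1{8k}.
$$
Given $(x,y)$, the quantile $u$ is uniform on an interval that starts at $p_x(Q)$ and has length $p_x(y)\le 2/k$. With probability at least $1/16$, the released pattern is therefore impossible under every $(x',y)$ with $x'\ne x$.

A lossless $W$ generates this release, for each choice of $(x,y)$. So $(W,Y)$ identifies $X$ with probability at least $1/16$, and
$$
I(X;W|Y)\ge\tfrac1{16}\log|\mathcal X|-\log k=\Omega(k).
$$
Since $r\le k$, we have $I^*=\Omega(r)$. The upper bound $I^*\le 11r$ shows that $r\to\infty$. ∎

## Appendix E: Proof of Theorem 5

Write $n=k-1$. We use the fact that the number of vectors of $n$ nonnegative integers with sum at most an integer $s$ is
$$
\binom{s+n}{n}\le\big(e(s/n+1)\big)^n .\tag{15}
$$
We have $EG=H(G)=2$ and $ET\le H(Y|X)+1$. Comparison with the distribution $2^{-t-1}$ gives $H(T)\le ET+1\le H(Y|X)+2$.

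### A. Part (a) for finite sources

Fix $y$. Let $\Pi_g$ group the elements of $\mathcal X_y$ that share the same $T$ and the same integers $\lfloor n2^{T+g}p_x(j)\rfloor$, $j\ne y$. These partitions are nested.

For a cell $N\in\Pi_g$, choose $x\in N$ with $p_x(y)=\bar p_N(y)$. Each $\bar p_N(j)$ with $j\neq y$ exceeds $p_x(j)$ by at most $2^{-T-g}/n$. Since $p_x(y)\ge2^{-T}$,
$$
1-\sum_{j\ne y}\bar p_N(j)\ge p_x(y)-2^{-T-g}\ge(1-2^{-g})\,\bar p_N(y).
$$
Thus $\tau_y(N)\ge\Pr(G\le g)$, and $W^\star$ is lossless by Theorem 3.

By (15) with $s=M$, the integer vector in (6) has at most $(1.5e\,2^{T+G})^n$ values given $(Y,T,G)$. As $\log(1.5e)<2.03$,
$$
H(W^\star|Y)\le H(Y|X)+4+n\big(H(Y|X)+5.03\big)\le k\big(H(Y|X)+6\big).
$$

### B. Part (a) for general $X$

The entropy calculation is unchanged. To prove property (c) of Theorem 1, fix a release $Z$, and let
$$
X_t=\big(\lfloor n2^tp_X(j)\rfloor\big)_{j\in\mathcal Y}.
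$$
Apply the finite result to the source $(X_t,Y)$ and the channel $P_{Z|X_t,Y}$. This gives a mechanism $K_t$ on the fixed countable alphabet of (6), with output $Z_t'$ satisfying $P_{Y,Z_t'}=P_{Y,Z}$ and
$$
Ef\big(P_{Z_t'|X_t}(z|X_t)\big)\le Ef\big(P_{Z|X_t}(z|X_t)\big)\le Ef\big(P_{Z|X}(z|X)\big).\tag{16}
$$
The second inequality is Jensen's. Pass to a subsequence along which $K_t$ converges pointwise to a mechanism $K$.

The conditional law $p^{(t)}=E[p_X|X_t]$ lies in the same convex grid cell as $p_X$, so $p^{(t)}\to p_X$. Under a conditional law $p$, a symbol $w$ of (6) with first entries $(y,i,g)$ has probability $p(y)2^{-g}1\{p\in C_w\}$. Here the set $C_w$ is a union of level-$t$ grid cells whenever $t\ge i+g$.

The law of the observation given $X_t$ therefore converges pointwise to the law of $W^\star$ given $X$, almost surely. By Scheffé's lemma it also converges in total variation. Bounded convergence now shows that $K$ preserves $P_{Y,Z}$ and satisfies the limit of (16), which is (1).

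### C. Part (b)

Generate $W$ and $W^\star$ independently given $(X,Y)$, and let $A$ be the narrow set (14). Given $(A,Y,T,G)$, the vector in (6) is determined by the nonnegative integers
$$
\lfloor M\bar p_A(j)\rfloor-\lfloor Mp_X(j)\rfloor,\qquad j\ne Y.
$$
By (5) and $p_X(Y)<2^{1-T}$, their sum is at most $Mp_X(Y)+n\le n(2^{G+1}+1)$. By (15), there are at most $(3e\,2^G)^n$ possibilities. Hence
$$
H(W^\star|W,Y)\le(\log k+2)+2+5.03\,n\le6k .
$$
Since $I(W^\star;W|Y)\le I(X;W|Y)$, part (b) follows.

### D. Part (c)

Let $X=(X_1,\dots,X_k)$ be uniform over the nonnegative integer vectors with sum $k^2$, and let $p_X(j)=X_j/k^2$. Then
$$
H(X|Y)\ge\log\binom{k^2+k-1}{k-1}-\log k\ge(k-2)\log k .
$$
The law of $X$ is a multinomial whose parameter is uniform on the simplex. Therefore $E[X_j(X_j-1)]=2k^2(k^2-1)/(k(k+1))$, and
$$
E[X_Y]=k^{-2}\sum_jE[X_j^2]=2k-1 .
$$

Let $A$ be a random $Y$-narrow set containing $X$. Given $(A,Y)$, the vector $X$ is determined by the $k-1$ nonnegative integers $k^2\bar p_A(j)-X_j$, $j\ne Y$. By (5), their sum is at most $X_Y-1$. Writing each in unary gives a prefix code of expected length at most $E[X_Y]+k-2=3k-3$. Thus $H(X|A,Y)\le3k-3$, and
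$$
I^0\ge\Lambda\ge(k-2)\log k-3k+3\ge k\log k-4k .\qquad∎
$$

## Appendix F: Proof of Proposition 1

For each $y$, let $B_\ell=\{x:p_x(y)\ge t_\ell\}$. Identify the output $(y,\ell)$ of $W^\circ$ with the pattern equal to $y$ on $B_\ell$ and to $o$ elsewhere, and give it weight $t_\ell-t_{\ell-1}$. This release is competitive. Take $a_x(j)=p_x(j)$ for $j\in\mathcal Y$, and
$$
a_x(o)=b_F(o)=0,\qquad b_F(y)=-\tfrac12(t_\ell+t_{\ell-1}),\qquad b_F(j)=-2\quad(j\in\mathcal Y\setminus\{y\}).
$$
By Theorem 1, every lossless observation generates $W^\circ$.

Conversely, consider any competitive release. Since $k=2$, inequality (12) shows that the patterns equal to $y$ throughout $B_\ell$ have weight at least $t_\ell$. If $p_x(y)=t_\ell$, the patterns with $F(x)=y$ have weight exactly $t_\ell$. So for patterns of positive weight, $F(x)=y$ implies $F\equiv y$ on $B_\ell$.

Every nonempty set $F^{-1}(y)$ is therefore some $B_\ell$, and the patterns with $F^{-1}(y)=B_\ell$ have total weight $t_\ell-t_{\ell-1}$. Given $(y,\ell)$, sampling among them in proportion to $c_F$ generates the release. Hence $W^\circ$ is lossless, and data processing gives $I^*=I(X;W^\circ|Y)$.

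Finally, compare $P_{L|X,Y}$ with the subprobability vector $(t_\ell-t_{\ell-1})_\ell$. The likelihood ratio is $1/p_X(Y)$, so
$$
I(X;W^\circ|Y)\le E\log\frac1{p_X(Y)}=H(Y|X).\qquad∎
$$
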